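\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\diag}{diag}

\title{Newton-Type Methods for Simultaneous Matrix Diagonalization\\
under a Sharp Joint Gap Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We refine an approximate simultaneous diagonalization of $p$ commuting complex
matrices of size $n\ge2$, in exact arithmetic and without solving linear systems.
Let $Z$ be the biorthogonality defect of the initial point, $R$ its residual, and
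$g>0$ the least distance in $\CC^p$ between its $n$ approximate joint eigenvalues,
all in infinity norms. We prove that the test $\|Z\|+2\|R\|/g<1$ certifies that the
matrices are simultaneously diagonalizable. Under this test we construct a sequence
that converges to a solution, linearly during an initial phase whose length we
bound, and quadratically afterwards. The constant $1$ is optimal for all $n$ and
$p$. This improves the theorem of Khouja, Mourrain and Yakoubsohn, whose test is
quadratic in the inverse gap of a single matrix. For some families, every reduction
to one linear combination increases the tested quantity by a factor at least
$\sqrt n-1$. The result extends to diagonalizable families with multiple joint
eigenvalues, provided that the initial point has the right number of distinct ones.
The proof rests on a Gershgorin counting theorem for the joint spectrum.
\end{abstract}

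\section{Introduction}

\subsection{Our study}

Let $M_0,M_1,\dots,M_p$ be complex matrices of size $n\ge2$. Throughout the paper
\emph{$M_0$ is invertible and the matrices $M_0^{-1}M_k$ commute pairwise}. The
basic case is $M_0=I_n$. Writing $M=(M_1,\dots,M_p)$, we look for matrices $E,F$
and diagonal matrices $\Sigma=(\Sigma_1,\dots,\Sigma_p)$ such that
\begin{equation}\label{eq:sys}
FM_0E-I_n=0,\qquad FME-\Sigma=0 .
\end{equation}
An approximate solution is given, with defects $Z=FM_0E-I_n$ and
$\Delta=FME-\Sigma$. We ask how large these defects may be if one wants to
guarantee that a solution exists and to compute it by matrix products.

Khouja, Mourrain and Yakoubsohn \cite{KMY} introduced for this problem a
Newton-like iteration with updates $(E(I_n+X),(I_n+Y)F,\Sigma+S)$. Their main
theorem \cite[Theorem~3]{KMY} concerns $p=1$ and $M_0=I_n$. Let $g>0$ be the least
distance between the diagonal entries of $\Sigma$, and put $\kappa=\max(1,1/g)$ and
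$K=\max(1,\|\Sigma\|)$. The theorem gives quadratic convergence when
\begin{equation}\label{eq:KMY}
\max\bigl(\kappa^2K^2\|Z\|,\ \kappa^2K\|\Delta\|\bigr)\le0.033 .
\end{equation}
For a larger family, they apply this theorem, or its analogue for a pair, to
members of the family or to one linear combination of them.

Two things are lost in this way. Condition \eqref{eq:KMY} is quadratic in $1/g$
and depends on the size of the spectrum. Also, it only sees a projection of the
joint eigenvalues to the complex plane, where they may be much closer than they
are in $\CC^p$. Our aim is to remove both losses.

Working with the whole family raises two difficulties. First, for $p>1$ the system
\eqref{eq:sys} is overdetermined, and its linearization has in general no solution.
Second, the usual homotopy from the diagonal leaves the set of commuting families.
Indeed, if the matrices $\Sigma_k+N_k$ commute, then
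\[
[\Sigma_k+tN_k,\ \Sigma_l+tN_l]=t(t-1)[N_k,N_l].
\]
So there are in general no joint eigenvalues to follow along this path. We count
the joint eigenvalues by an invariant cone argument instead. Once a solution is
known to exist, we keep one equation for each pair of indices, that of the matrix
which best separates them, and we solve the resulting system by iteration.

\subsection{Related works}

For two commuting normal matrices, Bunse-Gerstner, Byers and Mehrmann \cite{BBM}
proved local quadratic convergence of a Jacobi-like method, with a constant
depending on $n$. He, Kressner and Plestenjak \cite{HKP} analyze the computation of
joint eigenvalues from a random linear combination. Multiplicative updates computed
entry by entry from all the matrices are used in signal processing, see for
instance \cite{ZLNM}.

More is known for one matrix. Van der Hoeven and Mourrain \cite{HM} certify an
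iteration that uses inversions. Ogita and Aishima \cite{OA} give a quadratic
refinement by matrix products in the symmetric case, including multiple
eigenvalues. Terao \cite{Te} obtains second order estimates for a closely related
non-Hermitian refinement, but does not analyze its region of attraction.
Begovi\'c Kova\v{c}, Milolo\v{z}a Pandur and Perkovi\'c \cite[Theorem~3.7]{BMP}
prove quadratic convergence of a nonsymmetric Jacobi method when the off-diagonal
entries are at most $g/(80(n-1))$ in modulus. Iterations attached to an isolated
Gershgorin disc go back to Varga \cite{Va}.

Our initial phase extends to families the fixed point iteration of Kenmoe,
Kriemann, Smerlak and Zadorin \cite{KKSZ}. They prove its linear convergence when
$\|G\|_2\|\Delta\|_2<3-2\sqrt2$, where $G$ is the matrix of inverse gaps. They also
note that its iterates reproduce the perturbation series order by order. We combine
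this observation with the Schwarz lemma, in the spirit of the Earle--Hamilton
theorem \cite{EH}. In the Newton phase, the commutation relations make the
overdetermined linear system solvable up to a quadratic error. This idea comes from
Moser's work on commuting circle maps \cite{Mo}.

Inclusion theorems for joint spectra were given by Pryde \cite{Pr}, by Bhatia and
Bhattacharyya \cite{BB} and, in homogeneous form, by Evert and De Lathauwer
\cite{ED}. We need in addition the number of joint eigenvalues in each region. For
one matrix this is Gershgorin's theorem \cite{HJ}, and for one generalized
eigenproblem it is due to Stewart \cite{St}. We do not know of an earlier version
of Theorem~\ref{th:gersh} for $p\ge2$. Its proof adapts the cone criterion of
hyperbolic dynamics \cite{KH}.

\subsection{Outline}

Let $\sigma_i\in\CC^p$ collect the $i$-th diagonal entries of
$\Sigma_1,\dots,\Sigma_p$. Our test uses the quantity
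\begin{equation}\label{eq:theta}
\theta=\|Z\|+\frac{2\|R\|}{g},
\end{equation}
where
\begin{itemize}
\item[1--] $R=\Delta-Z\Sigma=F(ME-M_0E\Sigma)$ and $\|R\|=\max_k\|R_k\|$,
\item[2--] $g=\min_{\sigma_i\ne\sigma_j}\max_k|\sigma_i^k-\sigma_j^k|$ is the
\emph{joint gap}.
\end{itemize}
The main result is Theorem~\ref{th:main}. If the $\sigma_i$ are distinct and
$\theta<1$, then \eqref{eq:sys} has a solution. Moreover, a method that solves no
linear system converges to a solution, quadratically after an initial phase.
Repeated $\sigma_i$ are allowed if the family is diagonalizable and has as many
distinct joint eigenvalues as $\Sigma$.

For $p=1$, the inequality $\|R\|\le\|\Delta\|+K\|Z\|$ shows that \eqref{eq:KMY}
implies $\theta\le0.165/(\kappa K)$. When $Z=0$ and $g\le1$, the threshold on
$\|\Delta\|$ thus goes from $0.033\,g^2/K$ to $g/2$. The same threshold $g/2$ now
holds for every $p$, with $g$ the joint gap.

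Section~\ref{sec:loc} counts the joint eigenvalues. Sections~\ref{sec:newton} and
\ref{sec:fix} analyze the Newton phase and the initial phase, and
Section~\ref{sec:main} joins them. Section~\ref{sec:hom} treats the homogenized
system with simple eigenvalues. Section~\ref{sec:ex} shows that the constant $1$ is
optimal and that a linear combination can lose a factor $\sqrt n-1$. All
computations are in exact arithmetic.

\subsection{Notation and preliminaries}

We write $\|\cdot\|$ for the maximum norm of a vector and for the maximum row sum
of a matrix, and $\|\cdot\|_2$ for the spectral norm. A \emph{pencil} is a tuple
$T=(T_1,\dots,T_p)$ of matrices. Its entries are the vectors
$t_{ij}=(t^1_{ij},\dots,t^p_{ij})$, and matrices act on it componentwise.

For commuting matrices, $\CC^n$ is the direct sum of the joint generalized
eigenspaces. Each of them is invariant and contains a joint eigenvector. Its
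dimension is the multiplicity of the joint eigenvalue.

A diagonal pencil $\Sigma$ partitions the indices into \emph{classes}, with
$i\sim j$ when $\sigma_i=\sigma_j$. We assume that there are $b\ge2$ classes, and
write $\sigma_I$ for the value on the class $I$. For $i\not\sim j$, let $k(i,j)$ be
the least $k$ with $|\sigma_i^k-\sigma_j^k|=\|\sigma_i-\sigma_j\|$. It depends only
on the classes of $i$ and $j$. The block diagonal part $\bd(T)$ keeps the entries
with $i\sim j$, and $T_{\cdot I}$ is formed by the columns in $I$. We use three
norms:
\[
\|T\|=\max_k\|T_k\|,\qquad
\|T\|_s=\max_i\sum_j\|t_{ij}\|,\qquad
\|T\|_c=\max_I\|T_{\cdot I}\| .
\]
They apply to a matrix as to a pencil with one component, and they agree on
diagonal pencils. We have $\|T\|_c\le\|T\|\le\|T\|_s\le n\|T\|_c$. For a product in
which at most one factor is a pencil, $\|\cdot\|$ and $\|\cdot\|_s$ are
submultiplicative, and
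\[
\|BT\|_c\le\|B\|\,\|T\|_c,\qquad \|B\bd(T)\|_c\le\|B\|_c\,\|T\|_c .
\]

Besides $\theta$ we use $\Theta=\|Z\|+2\|R\|_s/g$. Thus
$\theta\le\Theta\le p\,\theta$. If $\theta<1$, then $E$ and $F$ are invertible,
and we put
\[
A=E^{-1}M_0^{-1}ME,\qquad N=A-\Sigma .
\]
The pencil $A$ is commuting and is used only in the proofs. From $R=(I_n+Z)N$ we
get
\begin{equation}\label{eq:N}
\frac{2\|N\|}{g}\le\frac{\theta-\|Z\|}{1-\|Z\|}\le\theta ,
\end{equation}
and in the same way $2\|N\|_s/g\le\Theta$ if $\Theta<1$.

For multiple eigenvalues we need the following hypothesis. We shall see that it
holds automatically when $b=n$ and $\theta<1$.
\begin{itemize}
\item[(H)] The matrices $M_0^{-1}M_k$ are simultaneously diagonalizable and have
exactly $b$ distinct joint eigenvalues.
\end{itemize}

The next lemma gives a rate of convergence without any Lipschitz estimate.

\begin{lemma}\label{lem:schwarz}
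Let $\Phi$ be a polynomial map of a finite-dimensional complex normed space to
itself. Assume that $\|\Phi(\xi)\|\le\theta<1$ whenever $\|\xi\|\le1$. Then, for
$\|\xi\|,\|\xi'\|\le1$ and $m\ge1$, the iterates satisfy
\[
\|\Phi^m(\xi)-\Phi^m(\xi')\|\le2\theta^m .
\]
\end{lemma}

\begin{proof}
We may assume $\theta>0$. Define polynomials in $t$ by $\xi_0(t)=\xi$ and
$\xi_{m+1}(t)=t\,\Phi(\xi_m(t))$, and define $\xi'_m(t)$ in the same way from
$\xi'$. By induction they lie in the closed unit ball for $|t|\le1/\theta$. Again
by induction, $\xi_m-\xi'_m$ is divisible by $t^m$, since $\Phi$ preserves
congruences modulo $t^m$. The quotient has norm at most $2\theta^m$ on the circle
$|t|=1/\theta$. By the maximum principle the same bound holds at $t=1$.
\end{proof}

\section{Localization of the joint eigenvalues}\label{sec:loc}

We show that the invariant subspace attached to a class $I$ consists of vectors
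whose largest coordinate lies in $I$. This bounds its dimension.

\begin{lemma}\label{lem:cone}
Let $W$ be a subspace of $\CC^n$ and $I$ a set of indices. Let $\cB$ be a finite
set of commuting endomorphisms of $W$ with spectral radii less than $1$. Put
\[
\mathcal C=\{w\in W\setminus\{0\}:\ |w_j|=\|w\|\text{ for some }j\notin I\}.
\]
Assume that for every $w\in\mathcal C$ there is $B\in\cB$ with $Bw\in\mathcal C$
and $\|Bw\|\ge\|w\|$. Then $w\mapsto(w_i)_{i\in I}$ is an isometry on $W$. In
particular $\dim W\le|I|$.
\end{lemma}

\begin{proof}
There are $c\ge1$ and $q<1$ such that $\|B^m\|\le cq^m$ for all $B\in\cB$ and
$m\ge0$. By commutativity, any product of $m$ elements of $\cB$ has norm at most
$c^{|\cB|}q^m$. If $\mathcal C$ were not empty, the assumption would give such a
product of norm at least $1$ for every $m$. Hence $\mathcal C$ is empty.
\end{proof}

\begin{theorem}\label{th:gersh}
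Let $A=\Sigma+N$ be a pencil of commuting matrices, with $\Sigma$ diagonal. For
each class $I$ let $\nu_I^k\ge\max_{i\in I}\sum_j|n^k_{ij}|$. Assume that the
polydiscs
\[
\Omega_I=\{\lambda\in\CC^p:\ |\lambda^k-\sigma_I^k|\le\nu_I^k,\ 1\le k\le p\}
\]
are pairwise disjoint. Then $\Omega_I$ contains exactly $|I|$ joint eigenvalues,
counted with multiplicity. Let $W_I$ be the sum of their generalized eigenspaces.
There is an invertible matrix $U_*=I_n+X_*$, whose columns in $I$ span $W_I$, such
that
\begin{equation}\label{eq:U}
\bd(X_*)=0,\qquad \|U_*\|_c=1,\qquad AU_*=U_*\Lambda,\qquad
\Lambda=\Sigma+\bd(NU_*).
\end{equation}
\end{theorem}

\begin{proof}
Let $w$ be a joint eigenvector for $\lambda$, scaled so that $w_i=\|w\|=1$ for some
$i$. Then $\lambda^k-\sigma_i^k=(N_kw)_i$ for every $k$. So each joint eigenvalue
lies in some $\Omega_I$, and $\CC^n=\bigoplus_IW_I$.

Fix $I$. For each class $J\ne I$, disjointness gives an index $k$ such that
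\[
d_J:=|\sigma_J^k-\sigma_I^k|-\nu_J^k>\nu_I^k .
\]
Let $B_J$ be the restriction of $(A_k-\sigma_I^kI_n)/d_J$ to $W_I$. These operators
commute. The spectral radius of $B_J$ is at most $\nu_I^k/d_J<1$, because the joint
eigenvalues on $W_I$ lie in $\Omega_I$. Let $w\in W_I\setminus\{0\}$ satisfy
$|w_j|=\|w\|$ with $j\in J$. Then
\[
|(B_Jw)_j|=\frac{|(\sigma_J^k-\sigma_I^k)w_j+(N_kw)_j|}{d_J}\ge\|w\|,
\qquad
|(B_Jw)_i|=\frac{|(N_kw)_i|}{d_J}<\|w\|\quad(i\in I).
\]
Thus Lemma~\ref{lem:cone} applies and $\dim W_I\le|I|$. Both sides sum to $n$ over
the classes, so equality holds for every $I$.

The isometry $w\mapsto(w_i)_{i\in I}$ is therefore a bijection from $W_I$ onto
$\CC^I$. Let $(U_*)_{\cdot I}$ be the matrix of its inverse. Then $U_*$ is
invertible, $\bd(U_*)=I_n$ and $\|U_*\|_c=1$. Since each $W_I$ is invariant,
$AU_*=U_*\Lambda$ with $\Lambda$ block diagonal. Taking block diagonal parts gives
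the formula for $\Lambda$.
\end{proof}

\begin{corollary}\label{cor:loc}
Assume $\theta<1$ and put $\nu=\|N\|$. Then Theorem~\ref{th:gersh} applies with
$\nu_I^k=\nu$. If $b=n$, then {\rm(H)} holds. Under {\rm(H)}, the pencil $\Lambda$
is diagonal, with a constant value $\lambda_I$ on each class, and
\[
\|\lambda_I-\sigma_I\|\le\nu,\qquad \|X_*\|_c\le\frac{\nu}{g-\nu}.
\]
\end{corollary}

\begin{proof}
The polydiscs are disjoint since $2\nu<g$ by \eqref{eq:N}. If $b=n$, there are $n$
distinct joint eigenvalues, which gives (H). Under (H), each of the $b$ polydiscs
contains a single joint eigenvalue $\lambda_I$, and $A_kw=\lambda_I^kw$ on $W_I$.
For $w\in W_I$, $i\in I$, $j\notin I$ and $k=k(i,j)$, we have
$(\lambda_I^k-\sigma_j^k)w_j=(N_kw)_j$. Hence $(g-\nu)|w_j|\le\nu\|w\|$, which is
the bound on $X_*$.
\end{proof}

\section{Newton-like method for a pencil of commuting matrices}\label{sec:newton}

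As in \cite{KMY}, we substitute $(E(I_n+X),(I_n+Y)F,\Sigma+S)$ in \eqref{eq:sys}
and keep the terms of first order. This gives $Y=-Z-X$ and
\begin{equation}\label{eq:lin}
R+[\Sigma,X]-S=0 .
\end{equation}
For a pencil $T$, define a matrix $\cX(T)$ and a diagonal pencil $\cS(T)$ by
\[
\cX(T)_{ij}=
\begin{cases}
-\dfrac{t^k_{ij}}{\sigma_i^k-\sigma_j^k},\quad k=k(i,j), & i\not\sim j,\\[2mm]
0, & i\sim j,
\end{cases}
\qquad
\cS(T)_{ii}=\frac1{|I|}\sum_{j\in I}t_{jj}\quad(i\in I).
\]
Put $\cL(T)=[\Sigma,\cX(T)]-\cS(T)$. These maps are linear. For $i\not\sim j$, the
entry $(i,j)$ of $\cL(T)$ has norm $|t_{ij}^{k(i,j)}|$, and we have
\begin{equation}\label{eq:bounds}
\|\cX(T)\|\le\|T\|_s/g,\qquad \|\cS(T)\|\le\|T\|_c,\qquad
\|\cL(T)\|_s\le2\|T\|_s .
\end{equation}
The choice $X=\cX(R)$, $S=\cS(R)$ satisfies only some of the equations
\eqref{eq:lin}. The following lemma is used to show that the others hold up to
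second order.

\begin{lemma}\label{lem:defect}
Assume {\rm(H)}, $\theta<1$ and $\|N\|_s\le gu$ with $u<1/2$. Then
\[
\|N+\cL(N)\|_s\le\Bigl(2+\frac2{1-u}\Bigr)gu^2 .
\]
\end{lemma}

\begin{proof}
Let $i\not\sim j$, $d=\sigma_i-\sigma_j$ and $k=k(i,j)$. The entry $(i,j)$ of
$[A_k,A_l]=0$ reads
\[
d^kn^l_{ij}-d^ln^k_{ij}=-[N_k,N_l]_{ij}.
\]
The left side, divided by $d^k$, is the component $l$ of $(N+\cL(N))_{ij}$. So this
entry has norm at most $\frac2g\sum_m\|n_{im}\|\,\|n_{mj}\|$. The sum of these
bounds over $j$ is at most $2gu^2$.

On a class $I$, \eqref{eq:U} and Corollary~\ref{cor:loc} show that $N_{II}+H$ is a
pencil of scalar matrices, where $H=(NX_*)_{II}$ satisfies
$\|H\|_s\le gu^2/(1-u)$. Hence the block $(N+\cL(N))_{II}=N_{II}-\cS(N)_{II}$ is
obtained from $-H$ by subtracting the mean of its diagonal entries from its
diagonal. Its norm $\|\cdot\|_s$ is at most $2\|H\|_s$.
\end{proof}

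\begin{theorem}\label{th:newton}
Let $(E^{(0)},F^{(0)},\Sigma^{(0)})$ satisfy {\rm(H)} and $\Theta_0\le1/6$. Define
$(E^{(i)},F^{(i)},\Sigma^{(i)})$ by iterating the map
\begin{equation}\label{eq:newton}
X=\cX(R),\qquad E'=E(I_n+X),\qquad F'=(I_n-Z-X)F,\qquad \Sigma'=\Sigma+\cS(R),
\end{equation}
where $Z$, $R$, $\cX$ and $\cS$ refer to the current point. Let $\Theta_i$ and
$g_i$ be the values of $\Theta$ and $g$ at step $i$. Then the classes do not
change, and
\[
\Theta_{i+1}\le5.4\,\Theta_i^2,\qquad \Theta_i\le0.9^{\,2^i-1}\,\Theta_0 .
\]
The sequence converges quadratically to a solution of \eqref{eq:sys}, with
\[
\|E^{(i)}-E^{(\infty)}\|\le7\Theta_i\|E^{(0)}\|,\quad
\|F^{(i)}-F^{(\infty)}\|\le7\Theta_i\|F^{(0)}\|,\quad
\|\Sigma^{(i)}-\Sigma^{(\infty)}\|\le7\Theta_i\,g_0 .
\]
\end{theorem}

\begin{proof}
Consider one step from a point with $\Theta\le1/6$. Put $S=\cS(R)$, $z=\|Z\|$,
$\rho=\|R\|_s/g$ and $u=\rho/(1-z)$. Then
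\[
\Theta=z+2\rho,\qquad \|N\|_s\le gu,\qquad \rho\le u\le\Theta/2\le1/12 .
\]
By \eqref{eq:bounds}, $\|X\|\le\rho$ and $\|S\|\le g\rho$. Since $S$ is constant on
classes, $\Sigma'$ has the same classes as $\Sigma$, so (H) persists. Moreover
$(1-\Theta)g\le g'\le(1+\Theta)g$.

Expanding $I_n+Z'=(I_n-Z-X)(I_n+Z)(I_n+X)$ gives
\[
Z'=-Z^2-XZ-X^2-(Z+X)ZX,
\]
and so $\|Z'\|\le z^2+z\rho+\rho^2+(z+\rho)z\rho\le\Theta^2$.

Next, $A'=(I_n+X)^{-1}A(I_n+X)$ and $[\Sigma,X]-S=\cL(R)=\cL(N)+\cL(ZN)$.
Therefore
\begin{equation}\label{eq:Nprime}
(I_n+X)N'=N+\cL(N)+\cL(ZN)+NX-XS .
\end{equation}
By Lemma~\ref{lem:defect} and \eqref{eq:bounds},
\[
(1-\rho)\frac{\|N'\|_s}{g}\le\Bigl(2+\frac{24}{11}\Bigr)u^2+2zu+2u^2
\le6.2\,u^2+2zu .
\]
From $\Theta=z+2u(1-z)$ we get $z=(\Theta-2u)/(1-2u)\le1.2\,(\Theta-2u)$. The right
side above is thus at most $u(1.4\,u+2.4\,\Theta)\le1.55\,\Theta^2$. Hence
$\|N'\|_s\le1.7\,g\,\Theta^2$. As $R'=(I_n+Z')N'$, we obtain
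\[
\Theta'\le\Theta^2+2\cdot\frac{37}{36}\cdot\frac65\cdot1.7\,\Theta^2
\le5.4\,\Theta^2\le0.9\,\Theta .
\]

By induction $\Theta_{i+l}\le0.9^{\,2^l-1}\Theta_i$. It follows that
$\sum_{l\ge i}\Theta_l\le3.4\,\Theta_i$ and
$\prod_l(1+\Theta_l)\le e^{3.4/6}\le1.8$. At step $l$, the increments of $E$, $F$
and $\Sigma$ have norms at most $\Theta_l\|E^{(l)}\|$, $\Theta_l\|F^{(l)}\|$ and
$\Theta_lg_l$. The quantities $\|E^{(l)}\|$, $\|F^{(l)}\|$ and $g_l$ never exceed
$1.8$ times their initial values. Summing the increments gives the convergence and
the three estimates. Finally $Z$ and $R$ tend to $0$, so the limit solves
\eqref{eq:sys}.
\end{proof}

\begin{remark}
For $p=1$, $b=n$ and $M_0=I_n$, the map \eqref{eq:newton} is exactly that of
\cite[Theorem~3]{KMY}. In this case $\cL(T)=-T$, and \eqref{eq:Nprime} gives
$\|N'\|\le gu\Theta/(1-\rho)\le g\Theta^2/(2-\Theta)$. Hence, for $\Theta\le1/3$,
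\[
\Theta'\le\Bigl(1+\frac{2(1+\Theta^2)}{(2-\Theta)(1-\Theta)}\Bigr)\Theta^2
\le3\,\Theta^2 .
\]
So that iteration, unmodified, converges quadratically as soon as $\theta<1/3$.
\end{remark}

\section{Fixed point method under the joint gap condition}\label{sec:fix}

We now assume only $\theta<1$. The initial point $(E,F,\Sigma)$ stays fixed, and so
do $Z$, $R$ and $\cX$. The unknowns are the matrix $X_*$ of Theorem~\ref{th:gersh}
and the pencil $T_*=NU_*$. The second one is introduced to avoid inverting $I_n+Z$.
The relations $R=(I_n+Z)N$ and \eqref{eq:U} become
\begin{equation}\label{eq:fixed}
T_*=R(I_n+X_*)-ZT_*,\qquad
[\Sigma,X_*]=\bd(T_*)-\bigl(T_*-X_*\bd(T_*)\bigr).
\end{equation}

\begin{theorem}\label{th:fix}
Assume $\theta<1$. Let $X^{(0)}=0$, $T^{(0)}=0$, and define $(X^{(m)},T^{(m)})$ by
iterating the map $\Phi:(X,T)\mapsto(X^+,T^+)$, where
\begin{equation}\label{eq:sweep}
T^+=R(I_n+X)-ZT,\qquad X^+=\cX\bigl(T^+-X\bd(T^+)\bigr).
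\end{equation}
Then for $m\ge1$ we have $\|X^{(m)}\|_c\le\theta$, $\|T^{(m)}\|_c\le\theta g/2$ and
\[
g\,\|X^{(m)}-X_*\|_c\le\|[\Sigma,X^{(m)}-X_*]\|_c\le2g\,\theta^m,\qquad
\|T^{(m)}-T_*\|_c\le g\,\theta^m .
\]
\end{theorem}

\begin{proof}
If $\bd(X)=0$, then
\[
\|[\Sigma,X]\|_c=\max_I\max_{i\notin I}\ \|\sigma_i-\sigma_I\|\sum_{j\in I}|x_{ij}|
\ \ge\ g\,\|X\|_c .
\]
For $X=\cX(T)$, the term indexed by $(I,i)$ equals $\sum_{j\in I}|t^k_{ij}|$, with
the same $k=k(i,j)$ for all $j\in I$. Therefore
\begin{equation}\label{eq:Xc}
\|[\Sigma,\cX(T)]\|_c\le\|T\|_c .
\end{equation}

On the space of pairs $(X,T)$ with $\bd(X)=0$, take the norm
\[
\|(X,T)\|=\frac1g\max\bigl(\|[\Sigma,X]\|_c,\ 2\|T\|_c\bigr).
\]
In the closed unit ball we have $\|X\|_c\le1$, and so
$\|I_n+X\|_c=\max(1,\|X\|_c)=1$. Together with \eqref{eq:Xc} this gives
\[
\|T^+\|_c\le\|R\|+\|Z\|\frac g2=\frac{\theta g}2,\qquad
\|[\Sigma,X^+]\|_c\le(1+\|X\|_c)\|T^+\|_c\le\theta g .
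\]
So the polynomial map $\Phi$ sends the unit ball into the ball of radius $\theta$.

By \eqref{eq:fixed}, $(X_*,T_*)$ is a fixed point of $\Phi$. It lies in the unit
ball. Indeed $\|U_*\|_c=1$ and \eqref{eq:N} give $\|T_*\|_c\le\theta g/2$, and then
\eqref{eq:Xc} gives $\|[\Sigma,X_*]\|_c\le\theta g$. It remains to apply
Lemma~\ref{lem:schwarz} to the points $(0,0)$ and $(X_*,T_*)$.
\end{proof}

\begin{remark}
Hypothesis (H) is not used here. If a polydisc contains a cluster of joint
eigenvalues, or a defective one, then $E(I_n+X^{(m)})$ still converges linearly to
a basis in which all the $M_0^{-1}M_k$ are block diagonal.
\end{remark}

\section{Convergence of the complete method}\label{sec:main}

To pass from Theorem~\ref{th:fix} to Theorem~\ref{th:newton} we need a new left
factor. We obtain it by the Newton--Schulz iteration started at a multiple of the
adjoint \cite{BC}. For a nonzero matrix $B$, let
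\[
G_0=B^*/\|B\|_{\rm Frob}^2,\qquad G_{l+1}=(2I_n-G_lB)G_l .
\]
Then $I_n-G_lB=(I_n-G_0B)^{2^l}$. Suppose that $B$ is invertible and put
$c(B)=\|B\|_{\rm Frob}^2\|B^{-1}\|_2^2$. The Hermitian matrix $I_n-G_0B$ has its
eigenvalues in $[0,1-1/c(B)]$, so
\begin{equation}\label{eq:NS}
\|I_n-G_lB\|\le\sqrt n\,\exp\bigl(-2^l/c(B)\bigr).
\end{equation}

The \emph{complete method} performs the following steps for $m=1,2,4,8,\dots$
\begin{enumerate}
\item Continue the iteration \eqref{eq:sweep} up to the index $m$. Set
$\tilde E=E(I_n+X^{(m)})$ and $\tilde\Sigma=\Sigma+\cS(T^{(m)})$.
\item Compute $G_m$ for $B=FM_0\tilde E$, and set $\tilde F=G_mF$.
\item If the point $(\tilde E,\tilde F,\tilde\Sigma)$ satisfies
$\tilde\Theta\le1/6$, leave the loop and iterate \eqref{eq:newton} from this point.
\end{enumerate}
The length of the loop is governed by $\chi=\|U_*^{-1}\|$, which the method does
not need to know.

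\begin{theorem}\label{th:main}
Let $M_0$ be invertible and let the $M_0^{-1}M_k$, $1\le k\le p$, commute. Let
$(E,F,\Sigma)$ be a point with $b\ge2$ classes such that
\[
\theta=\|Z\|+\frac{2\|R\|}{g}<1 .
\]
Assume that $b=n$, or more generally that {\rm(H)} holds. Then:
\begin{enumerate}
\item[(a)] The system \eqref{eq:sys} has a solution. For each class $I$ there is a
joint eigenvalue $\lambda_I$ of multiplicity $|I|$ with
$\|\lambda_I-\sigma_I\|\le\theta g/2$.
\item[(b)] The complete method leaves the loop with $m<2m_*$, where
\[
m_*=\frac{13}{1-\theta}\,\ln\frac{n\chi}{1-\theta}.
\]
\item[(c)] From then on it converges quadratically to a solution of
\eqref{eq:sys}, with the estimates of Theorem~\ref{th:newton}.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Corollary~\ref{cor:loc} and \eqref{eq:N}.

By Theorem~\ref{th:fix}, $\|\cS(T^{(m)})\|\le\theta g/2$. So for every $m$ the
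pencil $\tilde\Sigma$ has the same classes as $\Sigma$, and its joint gap satisfies
$\tilde g\ge(1-\theta)g$. In particular Theorem~\ref{th:newton} applies whenever
the test of step~3 succeeds. It remains to show that this test succeeds for all
$m\ge m_*$.

The columns of $U_*$ have norm $1$, so $\chi\ge1$ and
$\Gamma:=n\chi/(1-\theta)\ge n\ge2$. For $m\ge m_*$ we have
\[
\theta^m\le e^{-m(1-\theta)}\le\Gamma^{-13},\qquad 2^m\ge\Gamma^9 .
\]
Put $U=I_n+X^{(m)}$ and $H=U-U_*$. Then $\|H\|\le2n\theta^m\le1/(2\chi)$. Hence $U$
is invertible and $\|U^{-1}\|\le2\chi$.

We first bound $\tilde Z=G_mB-I_n$, where $B=(I_n+Z)U$. Since $\|B\|_c\le2$, we
have $\|B\|_{\rm Frob}\le2n$. Also $\|B^{-1}\|_2\le2\sqrt n\,\chi/(1-\theta)$. Thus
$c(B)\le16\,\Gamma^3$ and $2^m/c(B)\ge\Gamma^6/16\ge2n$. By \eqref{eq:NS},
\[
\|\tilde Z\|\le\sqrt n\,e^{-2n}\le0.03 .
\]

We now bound $\tilde R=(I_n+\tilde Z)U^{-1}Q$, where $Q=AU-U\tilde\Sigma$. Under
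(H) we have $\Lambda-\Sigma=\bd(T_*)=\cS(T_*)$. Hence
$\|\Lambda-\tilde\Sigma\|\le g\theta^m$ by Theorem~\ref{th:fix}. From
$AU_*=U_*\Lambda$ we get
\[
Q=U(\Lambda-\tilde\Sigma)+[\Sigma,H]+NH-H(\Lambda-\Sigma).
\]
Recall that $\|U\|_c=1$, $\|H\|_c\le2\theta^m$ and
$\|\Lambda-\Sigma\|\le\|N\|\le g/2$. In the norm $\|\cdot\|_c$ the four terms are
therefore at most $g\theta^m$, $2g\theta^m$, $g\theta^m$ and $g\theta^m$. So
$\|Q\|_s\le5ng\theta^m$, and
\[
\tilde\Theta\le0.03+\frac{2\cdot1.03\cdot2\chi\cdot5ng\theta^m}{(1-\theta)g}
\le0.03+20.6\,\Gamma^{-12}<\frac16 . \qedhere
\]
\end{proof}

The number $\chi$ can be bounded from the initial point.

\begin{proposition}\label{prop:chi}
Under the assumptions of Theorem~\ref{th:main}, let
$D=\max_{i,j}\|\sigma_i-\sigma_j\|$. Then
\[
\chi\le\Bigl(\frac{1+D/g}{1-\theta}\Bigr)^{b-1}.
\]
If moreover $\Theta<1$, which is always the case for $p=1$, then
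$\chi\le1/(1-\Theta)$.
\end{proposition}

\begin{proof}
The projector onto $W_I$ along the other $W_J$ is
\[
P_I=\prod_{J\ne I}\frac{A_k-\lambda_J^kI_n}{\lambda_I^k-\lambda_J^k},
\]
where in each factor $k=k(i,j)$ with $i\in I$ and $j\in J$. Each factor has norm at
most $(D+g)/((1-\theta)g)$. Since $\bd(U_*)=I_n$, the matrices $P_I$ and $U_*^{-1}$
have the same rows in $I$. The first bound follows.

Now let $\Theta<1$, $\nu=\|N\|_s\le\Theta g/2$ and $q=\nu/(g-\nu)\le\Theta$. Let
$f$ be a row of $U_*^{-1}$ with index in $I$. Put $\alpha=\sum_{j\in I}|f_j|$,
$\beta=\sum_{j\notin I}|f_j|$ and $s=\|\lambda_I-\sigma_I\|\le\nu$. As $f$ is a
left joint eigenvector, $f_j(\lambda_I-\sigma_j)=\sum_mf_mn_{mj}$. Taking norms and
summing over $j$ gives $s\alpha+(g-s)\beta\le\nu(\alpha+\beta)$. Hence
\[
\beta\le\frac{\nu-s}{g-\nu-s}\,\alpha\le q\alpha .
\]
On the other hand $f\,(U_*)_{\cdot I}$ is a coordinate vector, and
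$\|X_*\|_c\le q$ by Corollary~\ref{cor:loc}. So
$\alpha\le1+q\beta\le1+q^2\alpha$. We conclude that
$\alpha+\beta\le(1+q)/(1-q^2)=1/(1-q)$.
\end{proof}

\begin{proposition}
Under the assumptions of Theorem~\ref{th:main}, the complete method reaches a point
with $\Theta\le\epsilon$, for $0<\epsilon\le1/6$, in
$\mathcal O\bigl(p\,n^3(m_*+\ln\ln(1/\epsilon))\bigr)$ operations.
\end{proposition}

\begin{proof}
A step \eqref{eq:sweep} takes $3p$ matrix products and a step \eqref{eq:newton}
takes $2p+4$. Each also takes $\mathcal O(pn^2)$ other operations. The loop makes
fewer than $2m_*$ steps \eqref{eq:sweep} and fewer than $4m_*$ Newton--Schulz
steps. It also makes $\mathcal O(\ln m_*)$ tests, of $\mathcal O(p)$ products each.
By Theorem~\ref{th:newton}, $\mathcal O(\ln\ln(1/\epsilon))$ steps
\eqref{eq:newton} then suffice.
\end{proof}

\section{Newton-like method for the homogenized system}\label{sec:hom}

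The homogenized system of \cite{KMY} asks only that $FM_kE=\Sigma_k$ be diagonal
for $0\le k\le p$. At an approximate solution $FM_0E$ need not be close to $I_n$,
so a projective form of the test is needed.

Let $E,F$ be invertible and write
\[
\hat A=(FM_0E,\dots,FM_pE)=\hat\Sigma+\hat\Delta ,
\]
where $\hat\Sigma$ is a diagonal pencil whose entries $\hat\sigma_i\in\CC^{p+1}$
are pairwise linearly independent. For $i\ne j$ choose a linear form $a_{ij}$ on
$\CC^{p+1}$ with
\[
a_{ij}(\hat\sigma_i)=1,\qquad a_{ij}(\hat\sigma_j)=0 .
\]
A linear form applied to a pencil gives the corresponding combination of its
matrices. On pairs $(X,Y)$ of matrices with zero diagonal, consider the map
\begin{equation}\label{eq:hsweep}
C=\hat\Delta(I_n+X),\qquad
x^+_{ij}=-a_{ij}(c_{ij}-y_{ij}c_{jj}),\qquad
y^+_{ij}=a_{ji}(c_{ij}-y_{ij}c_{jj})\qquad(i\ne j).
\end{equation}
Let $(X^{(m)},Y^{(m)})$ be its iterates from $(0,0)$. We use this $X^{(m)}$ in the
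complete method, and we take $\tilde\Sigma=\diag(\tilde FM\tilde E)$ after step~2.
In step~3 we also require $\tilde\Sigma$ to have $n$ classes.

\begin{theorem}\label{th:hom}
Let $M_0$ be invertible and let the $M_0^{-1}M_k$ commute. Assume that
\[
\hat\theta:=2\max_{i\ne j}\|a_{ij}(\hat\Delta)\|<1 .
\]
Then the $M_0^{-1}M_k$ have $n$ distinct joint eigenvalues. They have a matrix of
joint eigenvectors $E(I_n+X_*)$ such that the entries of $X^{(m)}-X_*$ are at most
$2\hat\theta^m$ in modulus for $m\ge1$. The modified complete method leaves the
loop after finitely many steps, and then converges quadratically to a solution of
\eqref{eq:sys}.
\end{theorem}

\begin{proof}
Put $\rho=\hat\theta/2<1/2$ and $q=\rho/(1-\rho)<1$. In this proof
$A=\hat A_0^{-1}\hat A$ has $p+1$ commuting components, the first being $I_n$. The
sets
\[
\Omega_i=\{\lambda\in\CC^{p+1}:\ a_{ij}(\lambda)\ne0\text{ and }
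|a_{ji}(\lambda)|\le q\,|a_{ij}(\lambda)|\text{ for all }j\ne i\}
\]
are pairwise disjoint. Let $w$ be a joint eigenvector of $A$ for $\lambda$, with
$w_i=\|w\|=1$. Then $v=\hat\sigma_i+(\hat\Delta w)_i$ equals
$(\hat A_0w)_i\,\lambda$. Since $|a_{ij}(v)|\ge1-\rho$ and $|a_{ji}(v)|\le\rho$, we
have $\lambda\in\Omega_i$. Thus $\CC^n=\bigoplus_iW_i$, where $W_i$ is the sum of
the generalized eigenspaces for $\Omega_i$.

Fix $i$. For $j\ne i$, the operator $a_{ij}(A)$ is invertible on $W_i$. The
operators $B_j=a_{ij}(A)^{-1}a_{ji}(A)$ on $W_i$ commute and have spectral radii at
most $q$. Let $w\in W_i\setminus\{0\}$ satisfy $|w_j|=\|w\|$, and put $w'=B_jw$.
Then $a_{ij}(\hat A)w'=a_{ji}(\hat A)w$. Row $j$ of this identity gives
$\rho\|w'\|\ge(1-\rho)\|w\|$, so $\|w'\|\ge\|w\|$. Row $i$ gives
$|w'_i|\le\rho\|w'\|+\rho\|w\|<\|w'\|$. By Lemma~\ref{lem:cone}, $\dim W_i\le1$.
Hence every $W_i$ is a line, spanned by a vector of norm $1$ whose coordinate $i$
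is $1$. These vectors form an invertible matrix $U_*=I_n+X_*$.

Let $C=\hat\Delta U_*$. All entries in column $j$ of $\hat AU_*$ are multiples of
the joint eigenvalue on $W_j$, and the diagonal one, $\hat\sigma_j+c_{jj}$, is not
zero. So, with $X_*=(x_{ij})$, there is a matrix $Y_*=(y_{ij})$ with zero diagonal
such that
\[
x_{ij}\hat\sigma_i+c_{ij}=y_{ij}(\hat\sigma_j+c_{jj})\qquad(i\ne j).
\]
Applying $a_{ij}$ and $a_{ji}$ shows that $(X_*,Y_*)$ is a fixed point of
\eqref{eq:hsweep}.

Give the pairs $(X,Y)$ the entrywise maximum norm. When the entries of $X$ are at
most $1$ in modulus, each of the chosen forms takes a value of modulus at most
$\rho$ on each entry of $\hat\Delta(I_n+X)$. So \eqref{eq:hsweep} maps the unit
ball into the ball of radius $2\rho=\hat\theta$. The fixed point lies in the unit
ball, since $|y_{ij}|\le\rho+\rho|y_{ij}|$. Lemma~\ref{lem:schwarz} now gives the
error bound.

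As $m\to\infty$, the matrix $B=\hat A_0(I_n+X^{(m)})$ tends to the invertible
matrix $\hat A_0U_*$. By \eqref{eq:NS}, $\tilde Z\to0$, and so
$\tilde F\to(M_0EU_*)^{-1}$. Thus $\tilde FM\tilde E$ tends to a diagonal pencil
with $n$ distinct entries, and $\tilde\Theta\to0$. The test of step~3 eventually
succeeds, and Theorem~\ref{th:newton} applies.
\end{proof}

\begin{remark}
For a pair of matrices, $a_{ij}(v)=\det(v,\hat\sigma_j)/\det(\hat\sigma_i,
\hat\sigma_j)$. Let $\varepsilon=\|\hat\Delta\|$, $K=\max(1,\|\hat\Sigma\|)$ and
$\kappa=\max(1,\max_{i\ne j}|\det(\hat\sigma_i,\hat\sigma_j)|^{-1})$. Then
$\hat\theta\le4\varepsilon\kappa K$. So $4\varepsilon\kappa K<1$ suffices for our
method, whereas \cite[Theorem~5]{KMY} requires
$4\varepsilon\kappa^2K^3\le0.094$. If only some combination of the $M_k$ is
invertible, a change of basis in $\CC^{p+1}$ lets it play the role of $M_0$,
without changing $\hat\theta$.
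\end{remark}

\section{Illustration}\label{sec:ex}

\subsection{Optimality of the constant}

The familiar defective matrix of size $2$ shows that no method can work under the
condition $\theta\le1$.

\begin{proposition}
For all $n\ge2$, $p\ge1$ and $z\in[0,1)$, there are commuting matrices
$M_1,\dots,M_p$ and a point with $b=n$, $\|Z\|=z$ and $\theta=1$, for which
\eqref{eq:sys} with $M_0=I_n$ has no solution.
\end{proposition}

\begin{proof}
Take $\Sigma_1=\diag(0,1,\dots,n-1)$ and
\[
M_1=\begin{pmatrix}0&1/2\\-1/2&1\end{pmatrix}\oplus\diag(2,\dots,n-1).
\]
Let $M_k=\Sigma_k=0$ for $k\ge2$, $E=I_n$ and $F=(1-z)I_n$. Then $g=1$, $\|Z\|=z$
and $\|R\|=(1-z)/2$. The first block of $M_1$ has the double eigenvalue $1/2$ and
is not scalar. So $M_1$ is not diagonalizable.
\end{proof}

\subsection{Comparison with a linear combination}

Let $n=2^p$ and $0<\eta<1/2$. Let $M_k$ be the Kronecker product of $p$ matrices of
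size $2$, the $k$-th being
$\left(\begin{smallmatrix}0&\eta\\ \eta&1\end{smallmatrix}\right)$ and the others
$I_2$. These matrices commute. Take $M_0=E=F=I_n$ and $\Sigma_k=\diag(M_k)$. The
$\sigma_i$ are the $n$ points of $\{0,1\}^p$. Thus $g=1$ and $\theta=2\eta$, and
Theorem~\ref{th:main} applies for every $p$.

\begin{proposition}
Let $\alpha\in\CC^p$ and $M_\alpha=\sum_k\alpha_kM_k$. Let $D$ be any diagonal
matrix with distinct entries. For the single matrix $M_\alpha$, the value
$\theta_\alpha$ of \eqref{eq:theta} at the point $(I_n,I_n,D)$ satisfies
\[
\theta_\alpha\ge(\sqrt n-1)\,\theta .
\]
\end{proposition}

\begin{proof}
Put $a=\sum_k|\alpha_k|$ and $\delta=\|D-\diag(M_\alpha)\|$. The off-diagonal parts
of the $M_k$ have disjoint supports and one entry $\eta$ in each row. Hence
\[
\|M_\alpha-D\|=\eta a+\delta\ge\eta(a+2\delta).
\]
The entries of $D$ lie in the disc of center $\frac12\sum_k\alpha_k$ and radius
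$a/2+\delta$. Let $\gamma$ be their least distance. The $n$ open discs of radius
$\gamma/2$ around them are disjoint, and comparing areas gives
$\sqrt n\,\gamma\le a+2\delta+\gamma$. Therefore
$\theta_\alpha=2\|M_\alpha-D\|/\gamma\ge2\eta(\sqrt n-1)$.
\end{proof}

For example, take $p=10$ and $\eta=1/4$. The family passes the test with
$\theta=1/2$, while every linear combination has $\theta_\alpha\ge15.5$. So
Theorem~\ref{th:main} cannot be obtained by applying the test for one matrix to a
combination, even with the optimal constant and the best coefficients.

\section{Conclusion}

For a commuting family and an initial point with distinct approximate joint
eigenvalues, the condition $\|Z\|+2\|R\|/g<1$ certifies that a simultaneous
diagonalization exists. It also guarantees that a method based on matrix products
converges to one, quadratically after an initial phase. The condition involves
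neither $n$, nor $p$, nor the size of the spectrum, and its constant is optimal.

Several questions remain. We proved convergence of the Newton-like map alone only
for $\Theta\le1/6$, or for $\theta<1/3$ in the case of one matrix with simple
eigenvalues. When $\theta<1\le\Theta$, our general bound on $\ln\chi$ grows
linearly with the number of classes, and we do not know whether it can be made
logarithmic. For clusters that are not semisimple multiple eigenvalues we obtained
only linear convergence. Finally, rounding errors and families that commute only
approximately are not treated here.

\begin{thebibliography}{99}

\bibitem{BMP} E.~Begovi\'c Kova\v{c}, M.~Milolo\v{z}a Pandur and A.~Perkovi\'c.
Convergence and mixed-precision preconditioning for the naive Jacobi eigenvalue
algorithm. arXiv:2607.20749, 2026.

\bibitem{BC} A.~Ben-Israel and D.~Cohen. On iterative computation of generalized
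inverses and associated projections. \emph{SIAM J. Numer. Anal.}, 3:410--419, 1966.

\bibitem{BB} R.~Bhatia and T.~Bhattacharyya. A Henrici theorem for joint spectra of
commuting matrices. \emph{Proc. Amer. Math. Soc.}, 118:5--14, 1993.

\bibitem{BBM} A.~Bunse-Gerstner, R.~Byers and V.~Mehrmann. Numerical methods for
simultaneous diagonalization. \emph{SIAM J. Matrix Anal. Appl.}, 14:927--949, 1993.

\bibitem{EH} C.~J. Earle and R.~S. Hamilton. A fixed point theorem for holomorphic
mappings. In \emph{Global Analysis}, Proc. Sympos. Pure Math. 16, pages 61--65,
1970.

\bibitem{ED} E.~Evert and L.~De Lathauwer. Guarantees for existence of a best
canonical polyadic approximation of a noisy low-rank tensor. arXiv:2112.08283,
2021.

\bibitem{HKP} H.~He, D.~Kressner and B.~Plestenjak. Randomized methods for
computing joint eigenvalues, with applications to multiparameter eigenvalue
problems and root finding. arXiv:2409.00500, 2024.

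\bibitem{HM} J.~van der Hoeven and B.~Mourrain. Efficient certification of numeric
solutions to eigenproblems. In \emph{MACIS}, 2017.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge
University Press, second edition, 2012.

\bibitem{KH} A.~Katok and B.~Hasselblatt. \emph{Introduction to the Modern Theory
of Dynamical Systems}. Cambridge University Press, 1995.

\bibitem{KKSZ} M.~Kenmoe, R.~Kriemann, M.~Smerlak and A.~S. Zadorin. A fast
iterative algorithm for near-diagonal eigenvalue problems. arXiv:2012.14702.

\bibitem{KMY} R.~Khouja, B.~Mourrain and J.-C. Yakoubsohn. Newton-type methods for
simultaneous matrix diagonalization. arXiv:2110.11133, 2021.

\bibitem{Mo} J.~Moser. On commuting circle mappings and simultaneous Diophantine
approximations. \emph{Math. Z.}, 205:105--121, 1990.

\bibitem{OA} T.~Ogita and K.~Aishima. Iterative refinement for symmetric eigenvalue
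decomposition. \emph{Japan J. Indust. Appl. Math.}, 35:1007--1035, 2018.

\bibitem{Pr} A.~J. Pryde. A Bauer--Fike theorem for the joint spectrum of commuting
matrices. \emph{Linear Algebra Appl.}, 173, 1992.

\bibitem{St} G.~W. Stewart. Gershgorin theory for the generalized eigenvalue
problem $Ax=\lambda Bx$. \emph{Math. Comp.}, 29:600--606, 1975.

\bibitem{Te} T.~Terao. Iterative refinement for diagonalizable non-Hermitian
eigendecompositions. arXiv:2604.02840, 2026.

\bibitem{Va} R.~S. Varga. On smallest isolated Gerschgorin disks for eigenvalues.
\emph{Numer. Math.}, 6:366--376, 1964.

\bibitem{ZLNM} A.~Ziehe, P.~Laskov, G.~Nolte and K.-R. M\"uller. A fast algorithm
for joint diagonalization with non-orthogonal transformations and its application
to blind source separation. \emph{J. Mach. Learn. Res.}, 5:777--800, 2004.

\end{thebibliography}

\end{document}
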